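\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Convexity and Noise Equilibrium of Stochastic Gradient Descent:\\ A Short Proof of the Fixed Point Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous symmetry of the loss creates a flat direction along which stochastic gradient descent (SGD) can drift. For exponential symmetries, Ziyin, Wang, Li and Wu proved that this drift is monotone along each orbit and has a zero, possibly at infinity. Unless the drift vanishes on the whole orbit, the zero is unique, and it inherits differentiability from the noise covariance. We give a short proof of their full theorem. The parameter and the gradient noise are moved by mutually inverse matrices, so the drift is proportional to the slope of a single squared norm. This squared norm is convex and nonnegative, and the slope of such a function must reach zero on the extended real line. The argument needs no eigendecomposition and no analysis of exponential sums, and it applies without change to discrete-time SGD.
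\end{abstract}

\section{Introduction}

Training with stochastic gradient descent (SGD) is commonly modeled by the diffusion \cite{li2019}
\begin{equation}\label{eq: sde}
    \dd\theta_t=-\big(\nabla L(\theta_t)+2\gamma\theta_t\big)\dd t+\sqrt{2\sigma^2\Sigma(\theta_t)}\dd W_t .
\end{equation}
Here $L$ is the empirical risk, $\gamma$ is the weight decay, $\Sigma$ is the covariance of the per-sample gradients, and $\sigma^2$ sets the noise level. If every per-sample loss is invariant under $\theta\mapsto e^{\lambda A}\theta$ for a symmetric matrix $A$, gradient flow on $L$ conserves the charge $\theta^\top A\theta$. Noise and weight decay make the charge drift. The main theorem of Ziyin, Wang, Li and Wu \cite[Theorem 4.3]{ziyin2024} says that this drift singles out one point of each orbit, the \emph{noise equilibrium}.

\paragraph*{Contribution.}
We reprove this theorem, with no added hypothesis, by differentiating one function twice. Specifically,
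\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=15pt]
    \item the drift is $-1/2$ times the first derivative of a squared norm along the orbit;
    \item the second derivative is a sum of squares, which gives monotonicity, uniqueness, and the nondegeneracy needed for differentiability;
    \item one tangent-line inequality gives existence, for finite and infinite equilibria together.
\end{enumerate}
Section~\ref{sec: related} compares the argument with earlier ones, and Section~\ref{sec: pre} fixes the notation. Section~\ref{sec: theory} explains the idea and states the theorem, and Section~\ref{sec: app} draws two consequences. The proofs are in Appendix~\ref{app: proofs}.

\section{Related Works}\label{sec: related}

Two works are closest to ours. Ref.~\cite{ziyin2024} contains the only proof of the full theorem that we know. After a lemma on how $\Sigma$ transforms, it treats the charge by separating the positive and negative spectrum of $A$. It then expands the drift into four exponential sums, regroups them into two functions, finds the limits of both, and distinguishes cases according to which of them vanish. The four sums are differentiated once more for the implicit function theorem. We keep the chain rule at the start and the implicit function theorem at the end, and replace everything in between by Eqs.~\eqref{eq: derivatives} and \eqref{eq: tangent}. Ref.~\cite{ziyin2025} introduces a variational view. It shows that local minima of an entropic loss, which builds on Refs.~\cite{barrett2021,smith2021}, satisfy a balance equation, and that an orbit on which this loss is nonconstant contains at most one of them. That statement starts from a given local minimum and does not cover existence, equilibria at infinity, or dependence on $\theta$. Up to constants, our potential is the non-invariant part of the entropic loss, with the gradients centered.

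The convexity we use is classical. For symmetric $B$, the function $\lambda\mapsto\|e^{\lambda B}v\|^2$ has second derivative $4\|Be^{\lambda B}v\|^2$. This is the starting point of the theory of Kempf and Ness \cite{kempf1979}; see Ref.~\cite[Lemma 5.1]{bohm2017} for the real case. Ref.~\cite{lindsey2025} applies that theory to the weights of deep linear networks. What we add is that the same computation, made for the parameter and its gradient noise jointly, yields all four parts of the fixed point theorem. We carry it out directly and invoke no result of the works above. Earlier studies of the drift for particular symmetries include Refs.~\cite{kunin2021,ziyin2023}.

\section{Preliminaries}\label{sec: pre}

\paragraph*{Setup and Notations.}
The per-sample loss $\ell(\theta,z)$ is differentiable in $\theta$ on an open set $\Omega\subseteq\RR^d$. The symbol $\E$ is the average over the training samples $z$, and $L=\E\,\ell$. The gradient noise and its covariance are
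\[
    \xi(\theta,z)=\nabla\ell(\theta,z)-\E\,\nabla\ell(\theta,z),\qquad \Sigma(\theta)=\E[\xi\xi^\top].
\]
A prime denotes $\dd/\dd\lambda$. The value of a monotone function at $\lambda=\pm\infty$ means its limit.

\paragraph*{Symmetry.}
Let $A$ be a symmetric matrix and $\theta_\lambda=e^{\lambda A}\theta$, where orbits are understood to stay in $\Omega$. Following Ref.~\cite{ziyin2024}, $\ell$ has the \emph{$A$-exponential symmetry} if each $\ell(\cdot,z)$ is invariant under maps $Q_\rho$ with $Q_0=\mathrm{id}$ and $\partial_\rho Q_\rho(\theta)|_{\rho=0}=A\theta$. Differentiating in $\rho$ gives $\nabla\ell(\theta,z)^\top A\theta=0$ at every point. Hence $\ell(\theta_\lambda,z)'=0$, that is,
\begin{equation}\label{eq: invariance}
    \ell(e^{\lambda A}\theta,z)=\ell(\theta,z)\qquad\text{for all }\lambda\in\RR .
\end{equation}
The Noether charge and its drift, called the Noether flow, are\footnote{We keep the definition of $G$ in Ref.~\cite{ziyin2024}. It\^o's formula applied to Eq.~\eqref{eq: sde} gives $2\sigma^2$ in place of $\sigma^2$. The theorem holds for every $\sigma\ge0$, so both conventions are covered.}
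\begin{equation}\label{eq: G}
    C(\theta)=\theta^\top A\theta,\qquad G(\theta)=-4\gamma C(\theta)+\sigma^2\Tr[\Sigma(\theta)A].
\end{equation}

\section{Convexity and Noise Equilibria}\label{sec: theory}

\subsection{Noether Flow as a Slope}

Since $\Tr[\Sigma A]=\E[\xi^\top A\xi]$, the two terms of $G$ are the same quadratic form, evaluated once on the parameter and once on the noise, with opposite signs. The symmetry accounts for the signs: it multiplies $\theta$ by $e^{\lambda A}$ and $\xi$ by $e^{-\lambda A}$. This suggests looking at the weighted squared length of the pair $(\theta,\xi)$,
\begin{equation}\label{eq: potential}
    \Phi(\theta)=4\gamma\|\theta\|^2+\sigma^2\,\E\|\xi(\theta,z)\|^2 .
\end{equation}
Along an orbit, $\Phi$ is nonnegative and convex, and its slope is $-2G$. The proof rests on these three facts.

\subsection{Fixed Point Theorem}

\begin{theorem}[{\cite[Theorem 4.3]{ziyin2024}}]\label{thm: main}
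Suppose that $\ell$ has the $A$-exponential symmetry. Fix $\theta\in\Omega$ and $\gamma,\sigma\geq0$, and put $g(\lambda)=G(\theta_\lambda)$. Then
\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=22pt]
    \item[(1)] $g(\lambda)$ and $-C(\theta_\lambda)$ are nonincreasing in $\lambda$;
    \item[(2)] $g(\lambda^*)=0$ for some $\lambda^*\in\RR\cup\{\pm\infty\}$;
    \item[(3)] if $g$ is not identically zero, it is strictly decreasing and $\lambda^*$ is unique;
    \item[(4)] if moreover $\Sigma$ is differentiable, then $\lambda^*$ is differentiable at $\theta$ whenever it is finite there.
\end{enumerate}
\end{theorem}

\begin{remark}
Ref.~\cite{ziyin2024} writes the hypothesis of Part (3) as $G(\theta_\lambda)\neq0$. We use its weakest reading, which is also necessary for uniqueness. Finiteness in Part (4) is implicit in that work, since the derivative is otherwise undefined. Where $\lambda^*$ is infinite, it is still continuous as a map into $[-\infty,\infty]$; see Remark~\ref{rem: infinite}.
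\end{remark}

\paragraph*{Fixed Point as a Minimizer.}
Because the slope of $\Phi$ is $-2G$, the finite equilibria are exactly the minimizers of $\Phi$ on the orbit. The attraction described in Ref.~\cite{ziyin2024} also follows. In the setting of Part (3) the orbit is not a single point, so $A\theta\ne0$ and $C(\theta_\lambda)'=2\|A\theta_\lambda\|^2>0$. Thus $G(\theta)$, $\lambda^*$ and $C(\theta_{\lambda^*})-C(\theta)$ have the same sign, and the drift points toward the equilibrium charge.

\section{Applications}\label{sec: app}

\subsection{Discrete-Time GD and SGD}

Let $\ell_B$ be the mean loss on a random minibatch $B$, and let $\Sigma_d=\E_B[\nabla\ell_B\nabla\ell_B^\top]$. A step with learning rate $\eta>0$ sends $\theta$ to $\theta^+=(1-2\eta\gamma)\theta-\eta\nabla\ell_B(\theta)$. The expected change of the charge is $G_d(\theta)=\E_B[C(\theta^+)]-C(\theta)$.

\begin{corollary}\label{cor: discrete}
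If $0\le\eta\gamma\le1$, Theorem~\ref{thm: main} holds with $G_d$ and $\Sigma_d$ in place of $G$ and $\Sigma$.
\end{corollary}

This is the discrete-time theorem of Ref.~\cite[Appendix D]{ziyin2024}, with the weight decay treated exactly. The statement there allows any real $\gamma$, but a restriction is needed once the drift includes weight decay. Indeed, if $A=I$, $\theta\neq0$, $\Sigma_d(\theta)\neq0$ and $\eta\gamma\notin[0,1]$, then Eq.~\eqref{eq: discrete} gives $G_d(\theta_\lambda)=ae^{2\lambda}+be^{-2\lambda}$ with $a,b>0$, which has no zero.

\subsection{Several Symmetries at Once}

Matrix factorization has many exponential symmetries, and they do not commute. The potential $\Phi$ does not depend on $A$, so the minimal-vector argument of Ref.~\cite{kempf1979} handles all of them together. Write $G_A$ for the drift associated with $A$.

\begin{proposition}\label{prop: several}
Let $\gamma>0$, let the training set be finite, and let each $\ell(\cdot,z)$ be $C^1$ on $\RR^d$. Suppose that $\ell$ has the $A$-exponential symmetry for every $A$ in a family $\mathcal A$, and let $\Gamma$ be the group generated by the matrices $e^{\lambda A}$. Then the closure of every orbit $\Gamma\theta$ contains a point at which $G_A=0$ for all $A\in\mathcal A$.
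\end{proposition}

\section{Conclusion}

The fixed point theorem for exponential symmetries reduces to the behavior of a nonnegative convex function of one variable. Like the original theorem, the result locates the zero of the drift on a fixed orbit. It does not by itself show that an SGD trajectory converges, because training also moves the parameter from one orbit to another.

\appendix
\section{Proofs}\label{app: proofs}

\subsection{Proof of Theorem~\ref{thm: main}}

\begin{proof}
Differentiating Eq.~\eqref{eq: invariance} in $\theta$ gives $\nabla\ell(\theta_\lambda,z)=e^{-\lambda A}\nabla\ell(\theta,z)$. After subtracting the mean, $\xi_\lambda:=\xi(\theta_\lambda,z)=e^{-\lambda A}\xi_0$. Consider
\[
    f(\lambda)=4\gamma\|\theta_\lambda\|^2+\sigma^2\,\E\|\xi_\lambda\|^2\ \ge 0,
    \qquad
    g(\lambda)=-4\gamma\,\theta_\lambda^\top A\theta_\lambda+\sigma^2\,\E[\xi_\lambda^\top A\xi_\lambda].
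\]
Since $\theta_\lambda'=A\theta_\lambda$, $\xi_\lambda'=-A\xi_\lambda$ and $A=A^\top$,
\begin{equation}\label{eq: derivatives}
    f'=-2g,\qquad g'=-8\gamma\|A\theta_\lambda\|^2-2\sigma^2\,\E\|A\xi_\lambda\|^2 .
\end{equation}

\emph{Part (1).} We have $g'\le0$ and $C(\theta_\lambda)'=2\|A\theta_\lambda\|^2\ge0$.

\smallskip
\emph{Part (2).} By Eq.~\eqref{eq: derivatives}, $f$ is convex, so it lies above its tangent at any $\lambda\in\RR$:
\begin{equation}\label{eq: tangent}
    f(0)\ \ge\ f(\lambda)-\lambda f'(\lambda)\ \ge\ 2\lambda g(\lambda).
\end{equation}
Dividing by $\lambda$ and letting $\lambda\to\pm\infty$ gives $g(+\infty)\le0\le g(-\infty)$. By the intermediate value theorem, $g$ has a zero in $[-\infty,\infty]$.

\smallskip
\emph{Part (3).} If $g'(\lambda)=0$ for one $\lambda$, then $\gamma A\theta_\lambda=0$ and $\sigma A\xi_\lambda=0$ almost surely. These equations then hold for all $\lambda$, because $A$ commutes with its exponentials, and so $g\equiv0$. Thus $g\not\equiv0$ forces $g'<0$ everywhere. Then $g$ is strictly decreasing on $[-\infty,\infty]$ and has only one zero.

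\smallskip
\emph{Part (4).} The formula for $g$ says that $G(e^{\lambda A}u)=F(\lambda,u,\Sigma(u))$ for all $u\in\Omega$, where
\[
    F(\lambda,u,M)=-4\gamma\,u^\top Ae^{2\lambda A}u+\sigma^2\,\Tr[MAe^{-2\lambda A}]
\]
is smooth in all its arguments. At $(\lambda^*,\theta,\Sigma(\theta))$ we have $F=0$ and $\partial_\lambda F=g'(\lambda^*)<0$. The implicit function theorem gives a smooth function $\Lambda(u,M)$, defined near $(\theta,\Sigma(\theta))$, whose value is a simple zero of $F(\cdot,u,M)$. By Part (3), $\lambda^*(u)=\Lambda(u,\Sigma(u))$ for $u$ near $\theta$, and this is differentiable by the chain rule.
\end{proof}

\begin{remark}\label{rem: infinite}
Suppose instead that $\lambda^*(\theta)=+\infty$ in Part (4). For each $R\in\RR$ we have $g(R)>0$. Hence $F(R,u,\Sigma(u))>0$, and so $\lambda^*(u)>R$, for all $u$ near $\theta$. This is continuity at $\theta$, and the case $-\infty$ is symmetric.
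\end{remark}

\subsection{Proof of Corollary~\ref{cor: discrete}}

\begin{proof}
Expand $C(\theta^+)$. The cross term vanishes because $\nabla\ell_B^\top A\theta=0$, which leaves
\begin{equation}\label{eq: discrete}
    G_d(\theta)=-4\eta\gamma(1-\eta\gamma)\,C(\theta)+\eta^2\,\Tr[\Sigma_d(\theta)A].
\end{equation}
(Forms of this one-step identity appear in Refs.~\cite{kunin2021,ziyin2024,liu2026}.) The proof of Theorem~\ref{thm: main} uses the relation $\xi_\lambda=e^{-\lambda A}\xi_0$ but never that $\xi$ has mean zero. It therefore applies with $(\gamma,\sigma,\xi)$ replaced by $(\eta\gamma(1-\eta\gamma),\,\eta,\,\nabla\ell_B)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop: several}}

\begin{proof}
The function $\Phi$ is continuous and $\Phi(u)\ge4\gamma\|u\|^2$, so it attains its minimum over the closure of $\Gamma\theta$ at some $\theta^*$. This closure is $\Gamma$-invariant. Hence, for each $A\in\mathcal A$, the function $\lambda\mapsto\Phi(e^{\lambda A}\theta^*)$ is minimal at $0$, and Eq.~\eqref{eq: derivatives} gives $G_A(\theta^*)=0$.
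\end{proof}

\end{document}
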